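\documentclass[11pt,leqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\fe}{f_\varepsilon}
\newcommand{\pen}{\mathrm{pen}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\title[A short proof of the adaptive bound for ARCH models]
{A short proof of the adaptive density estimation bound for general
ARCH models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the model $Y_t=\sigma_t\eta_t$, where the volatility may depend on
past innovations, Comte, Dedecker and Taupin obtained an oracle
inequality for a penalized estimator of the density of
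$\ln(\sigma_t^2)$. We prove it without blocks, coupling or Talagrand's
inequality. The estimation error is a martingale plus a term containing
no noise. The scalar Bernstein inequality controls the first part, and a
fourth moment controls the second. One argument covers both
$\beta$-mixing and $\tau$-dependence, under weaker conditions than the
original ones. We also correct a norm in the printed penalty, which
matters only for one type of noise with a very large scale.
\end{abstract}
\maketitle

\section{Introduction}

Let $((Y_t,\sigma_t))_{t\geq0}$ be a strictly stationary process, with
$\sigma_t>0$ and
\begin{equation}\label{model}
Y_t=\sigma_t\eta_t .
\end{equation}
The innovations $(\eta_t)_{t\in\mathbb Z}$ are i.i.d., centered and square
integrable, and $(\eta_i)_{i\geq t}$ is independent of
$(\sigma_i,\eta_{i-1})_{0\leq i\leq t}$ for every $t\geq 0$. Setting
$Z_t=\ln(Y_t^2)$, $X_t=\ln(\sigma_t^2)$ and $\varepsilon_t=\ln(\eta_t^2)$
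turns \eqref{model} into the convolution model
\[
Z_t=X_t+\varepsilon_t .
\]
The problem is to estimate the density $g$ of $X_t$ from $Z_1,\dots,Z_n$.
The density $\fe$ of $\varepsilon_t$ is known, and its Fourier transform
obeys
\begin{equation}\label{noise}
\frac{\kappa_0^2}{\psi(x)}\leq|\fe^*(x)|^2\leq\frac{(\kappa_0')^2}{\psi(x)},
\qquad \psi(x)=(1+x^2)^{\gamma}\exp\{2\mu|x|^\delta\}.
\end{equation}
Here $0<\kappa_0\leq\kappa_0'$ and $\gamma,\mu,\delta\geq0$, with $\mu>0$
whenever $\delta>0$.

For independent data, \citet{CRT} built an adaptive estimator of $g$ by
penalization. For Gaussian innovations, \citet{vEs} studied a
non-adaptive kernel estimator in model \eqref{model}. The main theorem of
\citet[Theorem 4.1]{CDTa} is an oracle inequality for the penalized
estimator in model \eqref{model}, with a penalty free of the dependence
coefficients and a remainder of order $1/n$. Its proof cuts the sample
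into blocks, couples them with independent blocks, estimates the block
variances, and applies Talagrand's inequality in the form of \citet{KR}.
This is done once for $\beta$-mixing and once for $\tau$-dependence. We
know of no other proof. The later results of \citet{BC} for this model
concern linear functionals of $g$.

The proof below rests on two observations. First, $\varepsilon_t$ is
independent of $X_t$ and of the past. Hence the part of the error which
deconvolution amplifies is a martingale in $\mathbb L_2(\R)$, and no
mixing condition is needed to bound it. Concavity of the square root
reduces its norm to a single real martingale. Second, the rest of the
error involves only the empirical characteristic function of the $X_t$'s.
It can be compared with the penalty frequency by frequency, and the
excess is bounded by one random variable, the same for all models. The
mean of this variable is an integral of fourth moments. Thus no
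exponential inequality for mixing sequences is required, and the only
concentration result we quote is the scalar inequality of \citet{Fr}.

Several ingredients are borrowed. \citet{CDTb} separate the noise from
the signal when the two sequences are independent of each other, and
\citet{Ku} uses a martingale decomposition for non-adaptive deconvolution
of linear processes. Bounding the norm of a martingale, path by path, by a
constant plus a real martingale is an idea of
\citet[inequality (3)]{RS}; square-root potentials similar to ours appear
in \citet{BS}. More refined inequalities for vector martingales, which we
do not need, are in \citet{Pi} and \citet{Ja}. The fourth moment
computation is classical \citep[Section 20]{Bi}. The first step of our
proof is the usual model selection argument, as in \citet{CDTa}, and
Lemma \ref{trunc} is a version of a bound of \citet{CRT}.

Section \ref{depend} collects the dependence properties we use, and
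Section \ref{estim} recalls the estimator. Section \ref{risk} states the
theorem and compares it with the original statement, in which one norm
has to be corrected. Section \ref{proofs} contains the proofs. Statements
of \citet{CDTa,CDTb} are quoted from the 2006 arXiv versions.

\section{The model and its dependence properties}\label{depend}

\subsection{The filtration}
Let
$\mathcal F_t=\sigma(X_1,\dots,X_{t+1},\varepsilon_1,\dots,\varepsilon_t)$.
The ARCH structure will be used only through the following property: for
$t\geq1$,
\begin{equation}\label{pred}
X_t\text{ is $\mathcal F_{t-1}$-measurable, and }
\varepsilon_t\text{ is independent of }\mathcal F_{t-1}.
\end{equation}

\subsection{Measures of dependence}
For a $\sigma$-algebra $\mathcal M$ and a random vector $W$ in a normed
space, put
\begin{align*}
\beta(\mathcal M,W)&=\E\sup_{A}\big|\Pb_{W|\mathcal M}(A)-\Pb_W(A)\big|,\\
\tau(\mathcal M,W)&=\E\sup_{\mathrm{Lip}(\phi)\leq1}
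\big|\Pb_{W|\mathcal M}(\phi)-\Pb_W(\phi)\big|.
\end{align*}
The second coefficient, due to \citet{DP}, is defined for integrable $W$.
Its value is the same for real and for complex test functions $\phi$, as
one sees by multiplying $\phi$ by a complex number of modulus one and
taking the real part. Let $Q$ be a bounded $\mathcal M$-measurable
variable and $\phi$ a bounded function, both complex valued. Conditioning
on $\mathcal M$ gives
\begin{equation}\label{cov}
\big|\E[Q\phi(W)]-\E Q\,\E\phi(W)\big|\leq
\begin{cases}
2\|Q\|_\infty\|\phi\|_\infty\,\beta(\mathcal M,W),\\
\|Q\|_\infty\mathrm{Lip}(\phi)\,\tau(\mathcal M,W).
\end{cases}
\end{equation}

Now let $W_t=(Z_t,X_t)$, and give $(\R^2)^l$ the norm
$l^{-1}\sum_{j\leq l}(|z_j|+|x_j|)$. The coefficient $\beta_\infty(k)$ is
the supremum of
$\beta(\sigma(W_0,\dots,W_i),(W_{i_1},\dots,W_{i_l}))$ over $i\geq0$,
$l\geq1$ and $i+k\leq i_1<\dots<i_l$. The coefficient $\tau_\infty(k)$ is
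obtained in the same way from $\tau$. Bounds on both for many ARCH-type
processes are given in \citet[Section 2]{CDTa}.

\section{The estimators}\label{estim}

We write $u^*(x)=\int e^{ixz}u(z)\,dz$, and $\|\cdot\|$ and
$\langle\cdot,\cdot\rangle$ for the norm and inner product of
$\mathbb L_2(\R)$.

\subsection{The projection spaces}
Let $S_m$ be the space of real functions in $\mathbb L_2(\R)$ whose
Fourier transform vanishes outside $[-\pi m,\pi m]$. It has the
orthonormal basis $(\varphi_{m,j})_{j\in\mathbb Z}$, where
$\varphi_{m,j}^*(x)=m^{-1/2}e^{ijx/m}\ind_{|x|\leq\pi m}$. Given an
integer $k_n$, let $S_m^{(n)}$ be spanned by the $\varphi_{m,j}$ with
$|j|\leq k_n$. The orthogonal projections of $g$ on $S_m$ and $S_m^{(n)}$
are denoted by $g_m$ and $g_m^{(n)}$.

\subsection{The minimum contrast estimators}
For $h\in S_m$, set
\[
u_h(x)=\frac{h^*(-x)}{2\pi\fe^*(x)},\qquad
\gamma_n(h)=\|h\|^2-\frac2n\sum_{t=1}^nu_h^*(Z_t),
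\]
and let $\hat g_m^{(n)}$ minimize $\gamma_n$ over $S_m^{(n)}$. Define also
$\hat g_m\in S_m$ by
\[
\hat g_m^*(x)=\frac1n\sum_{t=1}^n\frac{e^{ixZ_t}}{\fe^*(x)}\,
\ind_{|x|\leq\pi m}.
\]
By Parseval's formula, for $h\in S_m$,
\begin{equation}\label{contrast}
\gamma_n(h)=\|h\|^2-2\langle h,\hat g_m\rangle
=\|h-g\|^2-\|g\|^2-2\langle h,\hat g_m-g_m\rangle .
\end{equation}
In particular, $\hat g_m^{(n)}$ is the projection of $\hat g_m$ on
$S_m^{(n)}$.

\subsection{The penalized estimator}
The final estimator is $\tilde g=\hat g_{\hat m}^{(n)}$, where $\hat m$
minimizes $\gamma_n(\hat g_m^{(n)})+\pen(m)$ over $\{1,\dots,m_n\}$. The
penalty has the form
\begin{equation}\label{pen}
\pen(m)=aL_m\frac{\Delta(m)}n,\qquad
\Delta(m)=\frac1{2\pi}\int_{-\pi m}^{\pi m}\frac{dx}{|\fe^*(x)|^2},
\end{equation}
with $a>1$ and with the weights $L_m$ given below.

\section{Density estimation bounds}\label{risk}

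\subsection{Adaptive bound}
Following \citet{CDTa}, we assume that
\begin{equation}\label{mom}
\fe,\,g\in\mathbb L_2(\R),\qquad \int x^2g^2(x)\,dx\leq M_2<\infty,
\end{equation}
and that, for $n\geq2$,
\begin{equation}\label{mn}
\pi m_n\leq
\begin{cases}
n^{1/(2\gamma+1)}&\text{if }\delta=0,\\[1mm]
\Big[\dfrac{\ln n}{2\mu}+\dfrac{2\gamma+1-\delta}{2\delta\mu}
\ln\Big(\dfrac{\ln n}{2\mu}\Big)\Big]^{1/\delta}&\text{if }\delta>0.
\end{cases}
\end{equation}
Their weights are
\begin{equation}\label{L}
L_m=
\begin{cases}
192&\text{if }\delta<1/3,\\
64\lambda_3\,m^{\min((3\delta-1)/2,\,\delta)}&\text{if }\delta\geq1/3,
\end{cases}
\end{equation}
where, with $\lambda_1(\kappa)=(2\pi\mu\delta\kappa^2)^{-1}$,
\begin{equation}\label{l3}
\lambda_3=1+\frac{32\mu\pi^\delta}{\lambda_1(\kappa_0')}
\Big((\sqrt2+8)\,F\,\kappa_0^{-1}\sqrt{\lambda_1(\kappa_0)}\,
\ind_{\delta\leq1}+2\lambda_1(\kappa_0)\ind_{\delta>1}\Big).
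\end{equation}
Here $F$ is a norm of $\fe$. It is printed as $\|\fe\|_\infty$ in their
statement, whereas their proof (through its constant $\lambda_2^\star$)
and formula (5.6) of \citet{CDTb} use the $\mathbb L_2$ norm. We treat
both readings:
\begin{equation}\label{F}
\begin{aligned}
&\text{either}\quad F=\|\fe\|,\\
&\text{or}\quad F=\|\fe\|_\infty,\ \text{ with $\mu\leq25000$ in the case
$\delta=1$.}
\end{aligned}
\end{equation}
Proposition \ref{counter} shows that the second line needs some bound on
$\mu$.

\begin{thm}\label{main}
Suppose that \eqref{noise}, \eqref{mom} and \eqref{mn} hold, that
$k_n\geq n$, and that the penalty is given by \eqref{pen} and
\eqref{L}--\eqref{F}. Suppose also that one of the following holds:
\begin{enumerate}
\item $\sum_{k\geq1}k\beta_\infty(k)<\infty$;
\item $\sum_{k\geq1}k\tau_\infty(k)<\infty$, and either $\delta>0$ or
$\gamma>1$.
\end{enumerate}
Let $\kappa_a=(a+1)/(a-1)$ and $C_a=\max(\kappa_a^2,2\kappa_a)$. Then
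\begin{equation}\label{oracle}
\E\|g-\tilde g\|^2\leq C_a\inf_{1\leq m\leq m_n}
\Big[\|g-g_m\|^2+\pen(m)+\frac{m^2(M_2+1)}n\Big]+\frac{\overline C}n ,
\end{equation}
where $\overline C$ depends only on $a$, on $\fe$ and its constants in
\eqref{noise}, and on the sum in {\rm(1)} or {\rm(2)}.
\end{thm}

\begin{rem}
The original theorem requires coefficients of order $O(k^{-1-\theta})$
with $\theta>3$. For $\tau$-dependence with $\delta=0$, it further
requires $\gamma\geq3/2$ and $\theta>3+2/(1+2\gamma)$. Its three cases
are covered by Theorem \ref{main}, for which $\theta>1$ is enough. The
original $\overline C$ is described in terms of $\sum_k\beta_\infty(k)$ or
$\sum_k\tau_\infty(k)$, but through the coupling error it also involves
the constant in the $O(k^{-1-\theta})$ assumption. That constant controls
the sums in (1) and (2).
\end{rem}

\subsection{About the penalty}
The proof uses the weights only through $L_m\geq54$ and the convergence
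of the series in Lemma \ref{series}. The estimates of that lemma show, for
instance, that $L_m=54$ is sufficient for all $\delta<1/2$.

The number $25000$ in \eqref{F} is not optimized. For comparison, Gaussian
innovations give $\delta=1$ and $\mu=\pi/2$. The next result, which plays
no role in the proof of Theorem \ref{main}, shows that the statement with
the supremum norm and no restriction on $\mu$ is false.

\begin{prop}\label{counter}
Let $a>1$ and take $F=\|\fe\|_\infty$ in \eqref{l3}. There exist a model
with $\delta=1$ and i.i.d.\ pairs $(Y_t,\sigma_t)$, and sequences $m_n$
and $k_n\geq n$, such that \eqref{noise}, \eqref{mom} and \eqref{mn} hold
but \eqref{oracle} fails for every constant $\overline C$ once $n$ is
large enough.
\end{prop}

\section{Proofs}\label{proofs}

We use Bernstein's inequality for real martingales
\citep[Theorem 1.6]{Fr}. If $\xi_1,\dots,\xi_n$ are martingale differences
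with $|\xi_t|\leq b$ and $\E(\xi_t^2|\mathcal F_{t-1})\leq v$, then, for
$y>0$,
\begin{equation}\label{bern}
\Pb\Big(\sum_{t=1}^n\xi_t\geq y\Big)\leq
\exp\Big\{-\frac{y^2}{2(nv+by)}\Big\}
\leq e^{-y^2/(4nv)}+e^{-y/(4b)} .
\end{equation}
Three elementary lemmas are postponed to Section \ref{tech}.

\subsection{Proof of Theorem \ref{main}}
Set
\[
T=\max_{1\leq m\leq m_n}
\Big[\|\hat g_m-g_m\|^2-\frac{L_m\Delta(m)}n\Big]_+ .
\]

\medskip\noindent\textbf{Reduction to a bound on $\E T$.}
Fix $m\leq m_n$ and let $m^*=\max(m,\hat m)$. The definition of
$\tilde g$, and \eqref{contrast} applied in $S_{m^*}$, give
\[
\|\tilde g-g\|^2\leq\|g_m^{(n)}-g\|^2
+2\langle\tilde g-g_m^{(n)},\hat g_{m^*}-g_{m^*}\rangle
+\pen(m)-\pen(\hat m).
\]
The second term on the right is at most
$a^{-1}\|\tilde g-g_m^{(n)}\|^2+a\|\hat g_{m^*}-g_{m^*}\|^2$. Since
$(x+y)^2/a\leq2x^2/(a+1)+2y^2/(a-1)$, it is therefore at most
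\[
\frac2{a+1}\|\tilde g-g\|^2+\frac2{a-1}\|g_m^{(n)}-g\|^2
+\pen(m)+\pen(\hat m)+aT .
\]
Rearranging, we get
\[
\|\tilde g-g\|^2\leq\kappa_a^2\big(\|g-g_m\|^2+\|g_m-g_m^{(n)}\|^2\big)
+2\kappa_a\pen(m)+a\kappa_aT .
\]
By Lemma \ref{trunc}, it remains to show that $\E T\leq C/n$.

For a given $m$, write $\Delta=\Delta(m)$ and
$V(x)=\sum_{t=1}^n(e^{ixX_t}-g^*(x))$. Then
\begin{equation}\label{split}
n(\hat g_m-g_m)=\sum_{t=1}^nd_t+R_m ,
\end{equation}
where $d_t$ and $R_m$ are the elements of $S_m$ such that, for
$|x|\leq\pi m$,
\[
d_t^*(x)=\frac{e^{ixZ_t}}{\fe^*(x)}-e^{ixX_t},\qquad R_m^*(x)=V(x).
\]

\medskip\noindent\textbf{The martingale term.}
As $|d_t^*|\leq2/|\fe^*|$, we have $\|d_t\|^2\leq4\Delta$. Put $D_0=0$ and
\[
D_t=d_1+\dots+d_t,\qquad \ell_t=\sqrt{2n\Delta+\|D_t\|^2},\qquad
h_t=D_t/\ell_t .
\]
By concavity of the square root, and because $\ell_{t-1}\geq\ell_0$,
\[
\ell_t-\ell_{t-1}\leq
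\frac{2\langle D_{t-1},d_t\rangle+\|d_t\|^2}{2\ell_{t-1}}
\leq\langle h_{t-1},d_t\rangle+\frac{\ell_0}n .
\]
Summing over $t$ yields
\begin{equation}\label{path}
\|D_n\|\leq\sqrt{8n\Delta}+N_m,\qquad\text{where }
N_m=\Big[\sum_{t=1}^n\langle h_{t-1},d_t\rangle\Big]_+ .
\end{equation}

Let $h\in S_m$ with $\|h\|\leq1$. By the formulae of Parseval and Fubini,
\begin{equation}\label{center}
\langle h,d_t\rangle=u_h^*(X_t+\varepsilon_t)
-\int u_h^*(X_t+y)\fe(y)\,dy .
\end{equation}
Moreover $\|u_h^*\|_\infty^2\leq\Delta$ by the Cauchy--Schwarz inequality,
and $\|u_h^*\|^2\leq\rho_m\Delta$ by Parseval's formula, where
$\rho_m=\max_{|x|\leq\pi m}|\fe^*(x)|^{-2}/\Delta(m)$. H\"older's
inequality then gives, for every $z$,
\begin{equation}\label{var}
\int u_h^*(z+y)^2\fe(y)\,dy\leq r_m\Delta,\qquad
r_m=\min\big(1,\ \|\fe\|\sqrt{\rho_m},\ \|\fe\|_\infty\rho_m\big),
\end{equation}
where $\|\fe\|_\infty$ may be infinite.

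Now $h_{t-1}$ is $\mathcal F_{t-1}$-measurable and $\|h_{t-1}\|\leq1$. By
\eqref{pred}, \eqref{center} and \eqref{var}, the variables
$\langle h_{t-1},d_t\rangle$ are martingale differences, and \eqref{bern}
applies with $b=2\sqrt\Delta$ and $v=r_m\Delta$. Let
$y_m=\sqrt{nL_m\Delta/6}$, which is at least $3\sqrt{n\Delta}$ because
$L_m\geq54$. Since $N_m\leq2n\sqrt\Delta$ and $r_m\leq1$,
\begin{equation}\label{mart}
\begin{aligned}
\E\big[N_m^2-y_m^2\big]_+&=\int_{y_m}^\infty2y\,\Pb(N_m>y)\,dy\\
&\leq4n\Delta e^{-L_m/(24r_m)}+4n^2\Delta e^{-3\sqrt n/8}.
\end{aligned}
\end{equation}

\medskip\noindent\textbf{The term without noise.}
For each $x$,
\[
|V(x)|^2\leq\frac n{|\fe^*(x)|^2}+\frac{|V(x)|^4|\fe^*(x)|^2}{4n}.
\]
Integrating over $[-\pi m,\pi m]$, we obtain
\begin{equation}\label{signal}
\|R_m\|^2\leq n\Delta+nU,\qquad\text{where }
U=\frac1{8\pi n^2}\int_\R|V(x)|^4|\fe^*(x)|^2dx .
\end{equation}
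The variable $U$ does not depend on $m$. By Lemma \ref{four}, $\E U$ is
at most a constant times $\int|\fe^*|^2$ in case (1), and at most a
constant times $\int(1+|x|)|\fe^*(x)|^2dx$ in case (2). In each case the
integral is finite by assumption, so $\E U$ is bounded uniformly in $n$.

\medskip\noindent\textbf{Conclusion.}
From \eqref{split}, \eqref{path}, \eqref{signal} and $L_m\geq54$,
\begin{align*}
n^2\|\hat g_m-g_m\|^2&\leq27n\Delta(m)+3N_m^2+3nU\\
&\leq nL_m\Delta(m)+3(N_m^2-y_m^2)+3nU .
\end{align*}
Hence, by \eqref{mart},
\[
n\,\E T\leq3\,\E U+12\sum_{m\geq1}\Delta(m)e^{-L_m/(24r_m)}
+12\,n\,m_n\Delta(m_n)e^{-3\sqrt n/8}.
\]
Lemma \ref{series} shows that the last two terms are bounded, which proves
the theorem. \qed

\subsection{Technical lemmas}\label{tech}

\begin{lem}\label{trunc}
Under \eqref{mom}, $\|g_m-g_m^{(n)}\|^2\leq m^2(M_2+1)/k_n$.
\end{lem}

\begin{proof}
Let $G(x)=xg(x)$. Since $G\in\mathbb L_2(\R)$, the function $g^*$ is
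locally absolutely continuous, with derivative $iG^*$. Integrate by parts
in
\[
\langle g,\varphi_{m,j}\rangle
=\frac1{2\pi\sqrt m}\int_{-\pi m}^{\pi m}e^{-ijx/m}g^*(x)\,dx .
\]
As $|g^*|\leq1$, this gives
$|j\langle g,\varphi_{m,j}\rangle|\leq\sqrt m/\pi
+m|\langle G,\varphi_{m,j}\rangle|$. By Bessel's inequality,
\[
\sum_{|j|>k_n}\langle g,\varphi_{m,j}\rangle^2
\leq\frac{4m}{\pi^2k_n}+\frac{2m^2M_2}{(k_n+1)^2}
\leq\frac{m^2(M_2+1)}{k_n}.\qedhere
\]
\end{proof}

\begin{lem}\label{four}
Fix $x\in\R$. Let $c_0=1$, and let either $c_k=\beta_\infty(k)$ for all
$k\geq1$, or $c_k=|x|\tau_\infty(k)$ for all $k\geq1$. Then, for a
numerical constant $C$,
\[
\E|V(x)|^4\leq Cn^2\sum_{k\geq0}(2k+1)c_k .
\]
\end{lem}

\begin{proof}
Expand $|V(x)|^4$ into products of four factors, each equal to some
$e^{ixX_t}-g^*(x)$ or to its conjugate. Every factor is centered, bounded
by $2$, and $|x|$-Lipschitz in $X_t$. Order the indices of a product as
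$t_1\leq t_2\leq t_3\leq t_4$, and let $k=\max(t_2-t_1,t_4-t_3)$.

The expectation of this product has modulus at most $72c_k$. This is
clear if $k=0$. Otherwise, cut the product at an outer gap of length $k$,
and apply \eqref{cov} with $Q$ the earlier piece and $\phi$ the later one.
One piece is a single centered factor, so the product of the means
vanishes. Also $\|Q\|_\infty\|\phi\|_\infty\leq16$. Finally, $\phi$ has at
most three factors, each $3|x|$-Lipschitz for the norm of $(\R^2)^l$,
$l\leq3$, so $\|Q\|_\infty\mathrm{Lip}(\phi)\leq8\cdot3\cdot3|x|$.

For given $t_1$, $t_3$ and $k$, there are at most $2k+1$ choices of
$(t_2,t_4)$. Each ordered quadruple comes from at most $24$ products, and
the lemma follows.
\end{proof}

\begin{lem}\label{series}
Under the assumptions of Theorem \ref{main},
$m_n\leq\Delta(m_n)\leq Cn^2$, where $C$ depends only on the constants in
\eqref{noise}, and
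\[
\sum_{m\geq1}\Delta(m)e^{-L_m/(24r_m)}<\infty .
\]
\end{lem}

\begin{proof}
Put $\omega=2\mu\pi^\delta$ and $q=\kappa_0'/\kappa_0\geq1$. From
$|\fe^*|\leq1$ and \eqref{noise},
\begin{equation}\label{growth}
m\leq\Delta(m)\leq Cm^{2\gamma+1}e^{\omega m^\delta}.
\end{equation}
Condition \eqref{mn} gives $m_n^{2\gamma+1}\leq n$ if $\delta=0$, and
$\omega m_n^\delta\leq\ln n+O(\ln\ln n)$ if $\delta>0$. This proves the
first claim.

By l'H\^opital's rule, $\int_0^y\psi\sim y^{1-\delta}\psi(y)/A$ as
$y\to\infty$, with $A=2\gamma+1$ if $\delta=0$ and $A=2\mu\delta$
otherwise. Therefore
\[
\rho_m\leq\frac{\pi q^2\psi(\pi m)}{\int_0^{\pi m}\psi}
\sim q^2\pi^\delta A\,m^{\delta-1}.
\]
In each case below, the lower bound on $x_m=L_m/(24r_m)$, together with
\eqref{growth}, makes the series converge. The letter $c$ denotes a
positive constant.

\smallskip\noindent\textbf{Case $\delta=0$.}
From $r_m\leq\|\fe\|\sqrt{\rho_m}$ we get $x_m\geq c\sqrt m$.

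\smallskip\noindent\textbf{Case $0<\delta<1$.}
As $\fe^*$ is integrable, $\fe$ is bounded and $r_m=O(m^{\delta-1})$.
Since $L_m\geq m^{(3\delta-1)/2}$, we get $x_m\geq cm^{(1+\delta)/2}$, and
$(1+\delta)/2>\delta$.

\smallskip\noindent\textbf{Case $\delta>1$.}
Here $\lambda_3=1+32q^2\omega$ and $r_m\leq1$, so
$x_m\geq2\omega m^\delta$.

\smallskip\noindent\textbf{Case $\delta=1$.}
Here $\rho_m\leq(1+o(1))q^2\omega$ and
\begin{equation}\label{l3one}
\lambda_3=1+16(\sqrt2+8)Fq^2\omega^{3/2},
\end{equation}
so $x_m\geq400Fq^2\omega^{3/2}m/r_m$. If $F=\|\fe\|$, then
$\liminf x_m/m\geq400\,\omega$. If $F=\|\fe\|_\infty$, then
$\liminf x_m/m\geq400\sqrt\omega$, which exceeds $\omega$ because
$\omega=2\pi\mu<400^2$.
\end{proof}

\subsection{Proof of Proposition \ref{counter}}
In this proof, $c$ and $C$ denote positive numerical constants. Let
$p(z)=(1-\cos z)/(\pi z^2)$, the density with $p^*(x)=(1-|x|)_+$. Take two
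independent i.i.d.\ sequences, $(\zeta_t)$ standard Gaussian and $(X_t')$
with density $p$. For $K\geq1$, set
$\eta_t=\mathrm{sign}(\zeta_t)|\zeta_t|^K$ and $X_t=KX_t'$.

Then $\varepsilon_t=K\ln(\zeta_t^2)$ and $|\fe^*(x)|^2=1/\cosh(\pi Kx)$.
So \eqref{noise} holds with $\delta=1$, $\gamma=0$, $\mu=\pi K/2$,
$\kappa_0=1$ and $\kappa_0'=\sqrt2$, and
\[
\Delta(m)=\frac{\sinh(\pi^2Km)}{\pi^2K}.
\]
Since $\|\fe\|_\infty\leq C/K$, formula \eqref{l3one} gives
$L_m\leq C\sqrt K\,m$. Condition \eqref{mom} holds and $g=g_1$, so
\eqref{oracle} would keep $n\E\|\tilde g-g\|^2$ bounded.

Fix $M\geq2$ and take $m_n=M$, which \eqref{mn} allows for large $n$. Let
\[
w(z)=p(z/K)\cos\big((\pi M-1/K)z\big),\qquad h^*(x)=w^*(x)\fe^*(-x).
\]
Then $u_h^*=w$, and $h^*$ is supported in
$\{\pi M-2/K\leq|x|\leq\pi M\}$. Thus $h$ belongs to $S_M$, is orthogonal
to $S_{M-1}$, and satisfies
\[
\|h\|^2\leq\frac{K\|p\|^2}{\cosh(\pi^2KM-2\pi)}\leq\frac C{\Delta(M)}.
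\]
The variables $w(Z_t)$ are i.i.d., bounded, and have mean
$\langle h,g\rangle=0$. Their variance is at least $c$. Indeed, the density
of $Z'=Z_1/K$ does not depend on $K$, and the function
$s\mapsto\E[p(Z')^2\cos^2(sZ')]$ is continuous and positive, with a
positive limit at infinity by the Riemann--Lebesgue lemma.

Consider the event $B_n=\{\langle h,\hat g_M\rangle^2>\|h\|^2\pen(M)\}$.
On $B_n$ we have $\|\hat g_M-\hat g_{M-1}\|^2>\pen(M)$. By orthogonality,
$M$ is then the unique minimizer of $-\|\hat g_m\|^2+\pen(m)$ over
$m\leq M$, and $\|\hat g_M-g\|^2>\pen(M)$. If $k_n\to\infty$ with $n$
fixed, then $\hat g_m^{(n)}\to\hat g_m$ and
$\gamma_n(\hat g_m^{(n)})\to-\|\hat g_m\|^2$, so $\tilde g\to\hat g_M$ on
$B_n$. Fatou's lemma, and the central limit theorem for
$\langle h,\hat g_M\rangle=n^{-1}\sum_tw(Z_t)$, give
\begin{align*}
\liminf_{n\to\infty}\ \liminf_{k_n\to\infty}\ n\E\|\tilde g-g\|^2
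&\geq aL_M\Delta(M)\liminf_{n\to\infty}\Pb(B_n)\\
&\geq\Delta(M)\,\Pb\big(\zeta_0^2>Ca\sqrt K\,M\big).
\end{align*}
Choose $K$ such that $\pi^2K>Ca\sqrt K$. Since
$\Pb(\zeta_0^2>y)\geq e^{-y}$ for large $y$, the last expression tends to
infinity with $M$. If $m_n$ tends to infinity slowly enough and $k_n$ fast
enough, we therefore have $n\E\|\tilde g-g\|^2\to\infty$. \qed

\begin{thebibliography}{99}

\bibitem[Beiglb\"ock and Siorpaes(2015)]{BS}
Beiglb\"ock, M. and P. Siorpaes (2015).
Pathwise versions of the Burkholder--Davis--Gundy inequality.
\emph{Bernoulli} 21, 360--373.

\bibitem[Billingsley(1968)]{Bi}
Billingsley, P. (1968).
\emph{Convergence of Probability Measures}. New York: Wiley.

\bibitem[Butucea and Comte(2009)]{BC}
Butucea, C. and F. Comte (2009).
Adaptive estimation of linear functionals in the convolution model and
applications. \emph{Bernoulli} 15, 69--98.

\bibitem[Comte et~al.(2008a)]{CDTa}
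Comte, F., J. Dedecker, and M.-L. Taupin (2008a).
Adaptive density estimation for general ARCH models.
\emph{Econometric Theory} 24, 1628--1662. arXiv:math/0609745.

\bibitem[Comte et~al.(2008b)]{CDTb}
Comte, F., J. Dedecker, and M.-L. Taupin (2008b).
Adaptive density deconvolution with dependent inputs.
\emph{Math. Methods Statist.} 17, 87--112. arXiv:math/0606166.

\bibitem[Comte et~al.(2006)]{CRT}
Comte, F., Y. Rozenholc, and M.-L. Taupin (2006).
Penalized contrast estimator for adaptive density deconvolution.
\emph{Canad. J. Statist.} 34, 431--452.

\bibitem[Dedecker and Prieur(2005)]{DP}
Dedecker, J. and C. Prieur (2005).
New dependence coefficients. Examples and applications to statistics.
\emph{Probab. Theory Related Fields} 132, 203--236.

\bibitem[Freedman(1975)]{Fr}
Freedman, D. A. (1975).
On tail probabilities for martingales. \emph{Ann. Probab.} 3, 100--118.

\bibitem[Janz(2026)]{Ja}
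Janz, D. (2026).
Self-normalised Bennett inequalities for Hilbert-valued martingales.
arXiv:2608.15874.

\bibitem[Klein and Rio(2005)]{KR}
Klein, T. and E. Rio (2005).
Concentration around the mean for maxima of empirical processes.
\emph{Ann. Probab.} 33, 1060--1077.

\bibitem[Kulik(2008)]{Ku}
Kulik, R. (2008).
Nonparametric deconvolution problem for dependent sequences.
\emph{Electron. J. Stat.} 2, 722--740.

\bibitem[Pinelis(1994)]{Pi}
Pinelis, I. (1994).
Optimum bounds for the distributions of martingales in Banach spaces.
\emph{Ann. Probab.} 22, 1679--1706.

\bibitem[Rakhlin and Sridharan(2015)]{RS}
Rakhlin, A. and K. Sridharan (2015).
On equivalence of martingale tail bounds and deterministic regret
inequalities. arXiv:1510.03925.

\bibitem[van Es et~al.(2005)]{vEs}
van Es, B., P. Spreij, and H. van Zanten (2005).
Nonparametric volatility density estimation for discrete time models.
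\emph{J. Nonparametr. Stat.} 17. arXiv:math/0206142.

\end{thebibliography}

\end{document}
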